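# The Exact Threshold for Self-Organisation in the One-Dimensional SOM with a Decreasing Neighbourhood and Moderate Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known proofs of self-organisation in the one dimensional SOM ask more of the support of the input as the neighbourhood becomes narrower. We determine exactly what is needed. The network has $N\ge3$ neurons and a neighbourhood function which decreases strictly over its width $W$. The inputs are independent, with an arbitrary common distribution on $[0,1]$. The gain is bounded away from zero and is at most $1/2$ (a weaker upper bound is enough). If the support has more than $\lceil N/(W+1)\rceil$ points, however they are spaced, the weights organise with probability one from every initial condition. Otherwise the network memorises its input with probability one: each input value acquires a permanent winner, whose weight converges to that value. Self-organisation then fails with positive probability from an open set of initial conditions, except when there are two input values and $N=W+2$. An example shows that the upper bound on the gain cannot simply be dropped.

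## 1 Introduction

The basic property of Kohonen's Self-Organising Map (SOM) [10] is that random inputs can put disordered weights in order. In one dimension this was proved by Cottrell and Fort [2] for uniform inputs and two neighbours. Wider classes of inputs and neighbourhoods were treated by Bouton and Pagès [1], Erwin, Obermayer and Schulten [4] and Sadeghi [12]. A survey is given in [3].

Flanagan studied how little need be assumed about the input. If every neuron is updated at each iteration, two suitably separated intervals of positive probability suffice [6]. If the width of the neighbourhood exceeds half the number of neurons, three suffice [7]. Further sufficient conditions, covering narrower neighbourhoods and discrete as well as diffuse inputs, are given in [8, 9]. These results suggest a trade between the width of the neighbourhood and the richness of the input. In this work we find its exact form, for every width, under a bound on the gain. We also show what the network does when the input is too poor. To our knowledge no necessary and sufficient condition on the input has been published before.

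The SOM considered has weights $\mathbf X=(x_1,\dots,x_N)\in[0,1]^N$, with $N\ge3$. The inputs $\omega(t)$ are independent with distribution $P$ on $[0,1]$. The winner $v(t)$ is the neuron whose weight is nearest to $\omega(t)$, the smallest index being taken in a tie. The update is

$$x_i(t+1)=x_i(t)+\alpha(t)\,h_{|i-v(t)|}\,(\omega(t)-x_i(t)). \tag{1}$$

Throughout the paper

- $1=h_0>h_1>\dots>h_W>0$ and $h_j=0$ for $j>W$, where $W\ge1$;
- the gain is deterministic, with $0<\alpha_-\le\alpha(t)\le\alpha_+<1$.

The gain is called *moderate* if

$$\alpha_+(h_1+h_W)\le1 . \tag{2}$$

This holds for every neighbourhood function when $\alpha_+\le1/2$. It holds for every gain when $h_0,\dots,h_{W+1}$ is convex, for example triangular.

Section 2 states the results, and Sections 3 and 4 prove the main theorem. Two calculations and the example with a large gain are in the Appendix.

## 2 A Threshold Theorem

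The organised configurations form the set

$$A=\{\mathbf X: x_1<\dots<x_N\ \text{ or }\ x_N<\dots<x_1\},$$

which is well known to be absorbing [2, 3]. Let $\tau_A$ be the first entry time into $A$, and let $\pi_{\mathbf x}$ be the law of the process started at $\mathbf x$. Let $K\in\{1,2,\dots,\infty\}$ be the number of points in the support of $P$, and put

$$L=W+1,\qquad M=\lceil N/L\rceil .$$

Thus $M$ is the largest number of neurons of which none lies in the neighbourhood of another.

**Definition 1** *The SOM* memorises *its input if the points $a$ of the support can be assigned neurons $u(a)$, pairwise at least $L$ apart, such that $v(t)=u(\omega(t))$ for all large $t$. The assignment may be random.*

In that case neuron $u(a)$ is eventually moved only by the input $a$, so its weight converges to $a$ almost surely.

**Theorem 1** *Assume (2).*

*(a) If $K>M$, there are $T<\infty$ and $\delta>0$ such that, for all $\mathbf x\in[0,1]^N$ and $n\ge1$,*

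$$\pi_{\mathbf x}(\tau_A>nT)\le(1-\delta)^n .$$

*(b) If $K\le M$, the SOM memorises its input with probability one from every $\mathbf x$.*

*(c) If $K\le M$ and $(K,N)\ne(2,W+2)$, then $\pi_{\mathbf x}(\tau_A=\infty)>0$ on a non-empty open set of $\mathbf x$. If $(K,N)=(2,W+2)$, then $\pi_{\mathbf x}(\tau_A<\infty)=1$ for all $\mathbf x$.*

*Consequently the weights organise with probability one from every initial condition if and only if*

$$K\ge2\quad\text{and}\quad N\le\max\{W+2,\ (K-1)(W+1)\}. \tag{3}$$

**Proof :** Lemmas 1 to 4 construct input sequences which either organise the weights or separate the winners. Lemma 5 shows that this happens within a bounded time, with a probability bounded below uniformly in the weights and the gain sequence. The Markov property then gives (a).

For $K=1$, (b) follows from Proposition 1(i). For $2\le K\le M$, Lemmas 5 and 6 show that the conditional probability of memorisation, given the past up to any time, is at least a fixed positive number. By Lévy's zero-one law these conditional probabilities converge to the indicator of memorisation, which proves (b).

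Part (c) is Lemma 7. Finally, $K>M$ is equivalent to $N\le(K-1)L$, which gives (3). □

Neither the positions of the inputs, nor their probabilities, nor the shape of $h$ appear in (3). Two input values suffice exactly when $W\ge N-2$, and three exactly when $W\ge N/2-1$. So for moderate gains the widths in [6] and [7] are close to the best possible, and no separation of the inputs is needed. Every distribution with infinite support organises the network at every width.

Some restriction such as (2) is necessary.

**Theorem 2** *Let $N=22$ and $W=1$, so that $M=11$, and let $\alpha_-h_1\ge1-10^{-4}$. There are a set $S\subset[0,1]$ of 12 points and a non-empty open set of initial weights from which no sequence of inputs in $S$ leads to $A$.*

The idea of the proof of Theorem 1 is as follows. Repeating an input draws a block of neurons to it, arranged by their distance from the winner. This device comes from [6, 7], and the plan of exhibiting an organising sequence of positive probability goes back to [2].

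We use the device to treat the winners as hard particles of length $L$ on the row of neurons. A new particle pushes the others aside. Either all the input values find room, or the particles fill the row from end to end. In a filled row, a neuron between two adjacent winners can be steered to any intermediate input value and made its winner. This lets us sort the particles. One further input value is then enough to straighten the end of the row.

## 3 Proving the Existence of an Organising Sequence

Fix a set $S=\{a_1<\dots<a_k\}$ in the support of $P$, with $2\le k\le M+1$. Its elements are called *points*. Let $g$ be the smallest positive difference between two of the numbers $|a-b|$, $a,b\in S$. In particular, distinct points are at least $g$ apart. Put

$$\theta=\alpha_-h_W,\qquad \phi=\min_{0\le j\le W}(h_j-h_{j+1}),\qquad \eta=\theta g/4,$$

and choose $n_0$ with $(1-\theta)^{n_0}<\eta$. A neuron is *near* $a$ if its weight is at distance less than $\eta$ from $a$. The *block* of a neuron $u$ is $B(u)=\{i:1\le i\le N,\ |i-u|\le W\}$. The words left and right refer to indices, and above and below to values.

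**Proposition 1** *(i) If the same input occurs twice in succession, it has the same winner both times.*

*(ii) Let $a$ be at distance at least $\rho>0$ from every weight. Present it $n$ times, the first winner being any nearest neuron $v$. After each presentation $v$ is the only nearest neuron, and no weight reaches or crosses $a$. There is $n(\rho)\ge n_0$ such that, if $n\ge n(\rho)$, the neurons of $B(v)$ end up near $a$ and nearer to $a$ than all other neurons, and*

$$|x_i-a|<|x_j-a|\quad\text{whenever}\quad|i-v|<|j-v|\le W. \tag{4}$$

The proof is in the Appendix. Such a run of $n\ge n(\rho)$ presentations is called a *flush* of $a$. Every weight moved by a flush ends outside $S$.

To obtain uniform estimates later, we let an opponent break the ties. At each iteration we choose an input in $S$, knowing the gain sequence. The opponent then names any nearest neuron as winner, except that the winner must be repeated when the input is repeated. We can *force* an outcome if we can reach it in finitely many iterations whatever the opponent does.

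This game is symmetric under reversal of the indices and under $x\mapsto1-x$. Except in Lemma 2, we only present points which differ from every current weight.

**Definition 2** *A* placement *assigns to some of the points $a$ an* anchor *$u(a)$, such that the anchors are pairwise at least $L$ apart, and $u(a)$ is near $a$, has weight different from $a$, and is the only nearest neuron to $a$. These points are* placed *and the others are* spare. *A non-empty placement is* full *if its anchors are all the indices in one residue class modulo $L$.*

The block of a placed point is the block of its anchor. The *first* and *last* points are those with the leftmost and rightmost anchors. A neuron lies in at most two blocks, and flushing a placed point preserves the placement.

The blocks of a full placement cover the network. A full placement has $M-1$ or $M$ points, and it has $M$ if $1$ or $N$ is an anchor.

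A placed point $d$ is *ready on the right* if the neurons $u(d),\dots,u(d)+W$, as far as they exist, have three properties: they are near $d$, their distances from $d$ increase strictly in this order, and they are nearer to $d$ than every neuron outside its block. Readiness on the left is defined symmetrically. A flush of $d$ makes it ready on both sides. A flush of another point preserves readiness if it moves none of the listed neurons.

To *prepare towards* a placed point $c$, flush the points on its left from left to right, then those on its right from right to left, and finally $c$. Afterwards $c$ is ready on both sides, and every other placed point is ready on the side away from $c$.

**Proposition 2** *Let $b$ be spare, and let its winner $w$ not be an anchor. Suppose either that $w$ lies in no block, or that every placed point is ready on the side away from $w$. Then by flushes we can force the following* insertion of $b$ at $w$.

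*The point $b$ receives the anchor $w$. The $j$-th anchor $u$ to the right of $w$ becomes $\max(u,w+jL)$, and the $j$-th anchor $u$ to the left becomes $\min(u,w-jL)$. A point whose anchor would leave $\{1,\dots,N\}$ is* lost *and becomes spare. Moreover:*

*(i) Only the first point can be lost at the left end, and only the last at the right end. A full placement remains full.*

*(ii) If $d$ is lost at the left end and $e$ is the new first point, then neuron 1 is not an anchor, it lies in the block of $e$ and in no other, and $x_1$ is on the same side of $e$ as $d$.*

**Proof :** Flush $b$, put $z=w$, and let $d$ be the next placed point on the right. If there is none, or if $u(d)\ge z+L$, stop.

Otherwise $z<u(d)\le z+W$. The flush at $z$ has brought all neurons of $B(u(d))$ up to index $z+W$ near a point other than $d$. If $z+L>N$, declare $d$ lost. If not, the neurons of $B(u(d))$ from $z+L$ onwards have not moved, and by readiness $z+L$ is now the only nearest neuron to $d$. Flush $d$ and repeat with $z+L$ in place of $z$. The next anchor lies to the right of $z+L$, because $z+L\le u(d)+W$.

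These further flushes move only neurons to the right of $w$, so the same can then be done on the left. No final anchor is moved by the flush of another point, and the neurons which such a flush does move end near that other point. We therefore obtain the placement described.

Part (i) follows from the formulas, since no anchor moves by more than $W$. In (ii) we have $u(d)<u(e)\le L$. By readiness, neuron 1 was near $d$ just before the flush of $e$, and that flush does not carry it across $e$. □

We next control where a spare point is inserted. Let $c$ be placed, and let $i\ne u(c)$ be in its block. If $i$ is also in the block of another point $d$, the *side* of $i$ is the side of $c$, above or below, on which $d$ lies. Otherwise it is the side of $c$ on which $x_i$ lies. We say that $c$ *faces* $b$ if some such neuron has the side on which $b$ lies.

Flushing placed points does not change the sides. After a preparation, a non-anchor neuron last moved by $c$ has its weight on its side of $c$.

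**Proposition 3** *Given a non-empty placement and a spare point $b$, let $C$ be the set of placed points at the least distance from $b$. By a preparation followed by flushes we can force the following.*

*(i) If some $c\in C$ faces $b$, then $b$ is inserted at a neuron $w$ with $|x_w-b|<|c-b|$. Either $w$ lies in no block, or $w$ maximises $|w-u(c)|$ among the neurons in the block of $c$ which have the side of $b$.*

*(ii) If no point of $C$ faces $b$, then either $b$ is inserted at a neuron lying in no block, or $b$ is* exchanged *with some $c\in C$. That is, $b$ takes the anchor of $c$, which becomes spare. After an exchange, $b$ faces $c$.*

**Proof :** (i) Prepare towards $c$. The earlier flushes do not change $\rho=|x_{u(c)}-c|$, so the length $n=n(\rho)$ of the final flush can be fixed in advance. After that flush every weight is at least $\rho'=\rho(1-\alpha_+)^n$ from $c$. Make the earlier flushes long enough to bring their blocks to distances less than $\rho'$ from their points.

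A neuron which lies in some block, but not in that of $c$, is then more than $|c-b|-\rho'$ from $b$. A neuron in the block of $c$ with the side of $b$ is less than $|c-b|-\rho'$ from $b$. Together with (4), this shows that every nearest neuron to $b$ is as stated. Proposition 2 applies.

(ii) Prepare towards any placed point, and let $w$ be the winner for $b$. If $w$ lies in no block, insert $b$ there. Otherwise $w$ is near a placed point $c$, and $c\in C$ because $2\eta<g$. Every non-anchor neuron last moved by $c$ lies on the side away from $b$, and is farther from $c$ than the anchor is. Hence $w=u(c)$, and a flush of $b$ makes the exchange.

Now take any non-anchor neuron of this block. If it is shared with a point $d$, then $d$ lies beyond $c$ as seen from $b$. If not, it was near $c$ before the flush and has not crossed $b$. In both cases it shows that $b$ faces $c$. □

The last move is the only place where (2) is used. Its proof is in the Appendix.

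**Proposition 4** *Assume (2), and suppose that no weight belongs to $S$. Let two placed points have anchors $u$ and $u+L$, and let a spare point $b$ lie between them in value. Then we can force the insertion of $b$ at $u+W$, with all the conclusions of Proposition 2. Afterwards no weight belongs to $S$.*

In a full placement this insertion moves the anchors on its left by $1$ and those on its right by $W$.

**Lemma 1** *Let $S'\subset S$ contain no weight. By flushes of points of $S'$ we can force a placement which is full or contains all of $S'$.*

**Proof :** We may assume that $S'$ is not empty. One flush places one point.

While a point of $S'$ is spare, we can force an insertion as follows. Apply Proposition 3. If it exchanges $b$ with $c$, apply it again to $c$. If $b$ is a nearest placed point to $c$, case (i) gives an insertion. Otherwise the distance from the spare point to the set of placed points has strictly decreased, and this can happen only finitely often.

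It remains to show that insertions cannot go on for ever without producing a full placement. If the first anchor is at most $L$, let $\ell$ be the last term of the longest initial progression of anchors with step $L$. Otherwise put $\ell=0$. If the last anchor is at least $N-W$, let $r$ be the first term of the longest final progression with step $L$. Otherwise put $r=N+1$.

After a loss at the left end, the anchors up to $w$ are all the indices up to $w$ which are congruent to $w$. The same holds on the right. So an insertion with two losses gives a full placement. An insertion with no loss increases the number of placed points.

Consider an insertion with exactly one loss, say at the left end. Then $\ell$ increases. Indeed, the new $\ell$ is at least $w$, and if $w<\ell$ the terms of the initial progression beyond $w$ are all pushed to the right. Suppose also that $r\le N$. If $w>r$, or if the anchor $r$ is pushed to the right, the new placement is full. In all remaining cases $r$ does not increase.

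Thus, until the placement is full, each insertion either increases the number of placed points, or preserves it and increases $\ell-r$. Both quantities are bounded. □

A *pass* consists of presenting $a_1,\dots,a_k$ in turn, each at least $n_0$ times in succession. It is *separated* if its $k$ winners are pairwise at least $L$ apart. This is possible only if $k\le M$. If all points are placed, flushing them in turn gives a separated pass.

**Lemma 2** *From any weights we can force either a separated pass or a state in which no weight belongs to $S$.*

**Proof :** Call a neuron *exact* if its weight is in $S$. A run of at least $n_0$ presentations of one point creates no new exact neuron by the time it ends. If the winner's block contains an exact neuron whose weight is another point, that neuron ceases to be exact. We use induction on the number of exact neurons, starting again whenever a run reduces it. So suppose that the number is positive, and that none of the following runs reduces it.

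Let $S'$ be the set of points different from every weight. Apply Lemma 1, and then flush every placed point. No block contains an exact neuron, so the placement is not full. Hence it contains all of $S'$.

Now make a pass. The winner for a point outside $S'$ is an exact neuron, so it is at least $L$ from every anchor. The anchors therefore remain the winners for their points. The winners for two points outside $S'$ are also at least $L$ apart, since otherwise one of them would cease to be exact. The pass is separated. □

**Lemma 3** *Assume (2) and $M\ge2$. Suppose that no weight belongs to $S$ and that the placement is full. Then we can force a full placement in which either all points are placed, or one of $a_1,a_k$ has anchor $1$ or $N$.*

**Proof :** We stop as soon as this goal is reached. Consider a full placement of at least two points in which $a_1$ is spare, and let $c$ be the smallest placed point. Every neuron between two adjacent anchors is shared, and those shared by $c$ have the side above $c$. Propositions 3 and 2(ii) therefore give two rules for placing $a_1$.

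- **(R1)** Either $a_1$ is exchanged with $c$, or $c$ is first and $a_1$ is inserted on its left, or $c$ is last and $a_1$ is inserted on its right.
- **(R2)** Suppose that $a_1$ has just been lost at the left end and that $c$ is not last. If $c$ is first, $a_1$ is inserted at neuron 1. Otherwise it is exchanged with $c$.

The symmetric rules hold for the other end and for $a_k$.

*First we place both extreme points.* Use Proposition 3 to place $a_1$ if it is spare, and then $a_k$ if it is spare. Suppose that the second operation makes $a_1$ spare.

If $a_1$ was the only placed point, the preparation brought every neuron near $a_1$. Now $a_k$ is the only placed point, its block is the whole network, and all weights are below it. Proposition 3(i) then inserts $a_1$ at $1$ or $N$, which is the goal.

If there were at least two placed points, (R1) shows that $a_k$ was inserted at one end, say the right, and $a_1$ was lost at the left. At least two points are now placed, and $a_k$ is last. By (R2) we either reach the goal or restore $a_1$ without removing $a_k$.

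*Next we move an extreme point to the first or last position.* Every spare point now lies between $a_1$ and $a_k$ in value. It therefore lies between two adjacent points in the part of the placement running from $a_1$ to $a_k$. Insert it there by Proposition 4, which moves $a_1$ and $a_k$ apart. While neither is first or last, neither can be lost. After finitely many insertions we may assume, by symmetry, that $a_1$ is first.

*Finally we move $a_1$ to neuron 1.* If $u(a_1)>1$, insert a spare point by Proposition 4. This reduces $u(a_1)$ by one. If $a_k$ is lost, at least two points remain, and the largest is not first. By (R2), $a_k$ is then either inserted at $N$, which is the goal, or restored by an exchange which does not affect $a_1$. Repeating this gives $u(a_1)=1$. □

**Lemma 4** *Assume (2). From any weights we can force a separated pass if $k\le M$, and a state in $A$ if $k=M+1$.*

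**Proof :** By Lemmas 2 and 1 we may assume that no weight belongs to $S$ and that there is a full placement. If $k\le M$, both alternatives of Lemma 3 place all the points, and a separated pass follows.

Let $k=M+1$. If $M=1$, every block is the whole network. Flush $a_1$ and then $a_2$. All weights are now near $a_2$ and below it, so by (4) the winner for $a_1$ is $1$ or $N$. A flush of $a_1$ organises the weights.

Let $M\ge2$. Not all points can be placed, so by Lemma 3 and symmetry we may assume that $u(a_1)=1$. The anchors are $s_1,\dots,s_M$, where $s_j=1+(j-1)L$, and one point is spare.

*A preliminary adjustment.* We first remove the special case in which $M\ge3$, $N=ML$ and $u(a_2)=s_M$. Here the largest placed point is neither first nor last, so if $a_k$ is spare, (R1) places it by an exchange. Now insert the spare point by Proposition 4. Then $a_1$ is lost and $a_2$ moves to $s_M+W=N$. By (R1), $a_1$ is exchanged with $a_2$. After reversing the indices we again have $u(a_1)=1$, and now $a_2$ is spare.

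*Sorting.* Suppose that $a_1,\dots,a_j$ have anchors $s_1,\dots,s_j$, where $1\le j<M$, and that $b=a_{j+1}$ is not at $s_{j+1}$. If $b$ is placed, at $s_m$ say, flush it and then declare it spare. If $b$ is already spare, put $m=M+1$.

The point at $s_{j+1}$ is larger than $b$, so Proposition 4 inserts $b$ at $s_{j+1}-1$. The point $a_1$ is lost. The anchors become

$$s_2-1,\ \dots,\ s_m-1,\qquad s_{m+1},\ \dots,\ s_M ,$$

where $s_{M+1}-1$ is omitted if it exceeds $N$. The first point is $a_2$, with anchor $L$.

We claim that Proposition 3 now inserts $a_1$ at neuron 1. This follows from three observations.

- By Proposition 2(ii), neuron 1 has the side below $a_2$.
- The neurons to the right of $L$ in the block of $a_2$ have the side above. Either they are shared with a larger point at $2L$, or $N<2L$ and $j=1$. In the latter case they were near the larger point at $s_2$ just before the flush of $b$.
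- Every neuron lies in a block, except neuron $N$ when $m=M$ and $N=ML$. That neuron is still near $b$, and $b\ge a_3$ by the preliminary adjustment. So it is farther from $a_1$ than $a_2$ is.

The insertion of $a_1$ moves each anchor $s_i-1$ to $s_i$, a point at $s_{M+1}-1$ being lost. The placement is again full, with $a_1,\dots,a_{j+1}$ at $s_1,\dots,s_{j+1}$. By induction we obtain $u(a_j)=s_j$ for all $j\le M$, with $a_k$ spare.

*The right end.* Place $a_k$ by Proposition 3. By (R1), its anchor is one of $s_M,\dots,N$, so its flush brings all these neurons near $a_k$.

If $a_k$ was exchanged with $a_M$, apply the sorting step with $j=M-1$. If it was inserted to the right of $s_M$, then $a_1$ was lost and $a_2$ is first, so (R2) inserts $a_1$ at neuron 1. In both cases we again have $u(a_j)=s_j$ for $j\le M$.

During these operations the points $a_1,\dots,a_{M-1}$ have winners at most $s_{M-1}$. The neurons $s_M,\dots,N$ are therefore drawn only towards $a_M$ and $a_k$, and their weights remain above $a_M$.

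Now flush $a_M,a_{M-1},\dots,a_1$. For each $j$ the neurons $s_j,\dots,\min(s_j+W,N)$ are near $a_j$, with strictly increasing distances from $a_j$. All of them, except possibly the anchor, are above $a_j$. Hence $x_1<\dots<x_N$. □

**Lemma 5** *Assume (2) and $K\ge2$. There are $T<\infty$ and $\delta>0$ such that the following has probability at least $\delta$, for all initial weights and all gain sequences in $[\alpha_-,\alpha_+]$. If $K>M$, then $\tau_A\le T$. If $K\le M$, then a separated pass through the whole support is completed by time $T$.*

**Proof :** The space $[0,1]^N\times[\alpha_-,\alpha_+]^{\mathbb N}$ of initial weights and gain sequences is compact in the product topology. So it is enough to find $T$ and $\delta$ in a neighbourhood of each element $(\mathbf x,\alpha)$.

Choose $S$ in the support with $k=\min(K,M+1)$. If $K=\infty$, choose it to contain none of the weights of $\mathbf x$. In that case Lemma 2 is not needed, no presented point ever equals a weight, and by Proposition 1(ii) the rule on repeated winners does not restrict the opponent.

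The plays of the strategy in Lemma 4 form a finitely branching tree with no infinite branch. By König's lemma the tree is finite, of depth $T$ say.

For a fixed sequence of winners, the weights depend continuously on the initial weights, the gains and the inputs. A neuron which is not nearest to the input at some node of the tree is still not nearest after a small perturbation. Hence there are a neighbourhood $U$ of $(\mathbf x,\alpha)$ and $\rho>0$ with the following property. If the process starts in $U$, and each input is within $\rho$ of the one prescribed, then each true winner is a nearest neuron at the corresponding node.

When $K<\infty$, take $\rho$ so small that these inputs equal the prescribed ones. The true winners then obey the rule on repetitions, by Proposition 1(i).

In all cases the true winners follow a branch of the tree. Since $A$ is open, the outcome at the end of the branch also holds for the true process when $U$ and $\rho$ are small enough. The inputs follow the prescription with probability at least

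$$\min_{a\in S}P\big((a-\rho,a+\rho)\big)^T>0. \qquad\square$$

## 4 Proving Memorisation

In Lemma 6 the set $S$ is the whole support, and $2\le K\le M$. Call a state *settled* if

- the winners $u(a)$, $a\in S$, are pairwise at least $L$ apart;
- every neuron lying in one of the blocks $B(u(a))$ is near a point whose block contains it.

In particular $u(a)$ is then near $a$. A separated pass ends in a settled state. Indeed, the runs after that of $a$ do not move $u(a)$, and the neurons which they do move end near other points.

A settled state need not keep its winners, because a neuron shared by two blocks may come very close to a third point. The next lemma shows that with positive probability it never comes close enough.

**Lemma 6** *There is $\delta'>0$ such that, from every settled state and for every gain sequence in $[\alpha_-,\alpha_+]$, the probability that $v(t)=u(\omega(t))$ for all $t$ is at least $\delta'$.*

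**Proof :** Let $\mathbf Y$ be the process obtained from (1) by always using $u(\omega(t))$ as the winner. It agrees with $\mathbf X$ for as long as this is the true winner. In $\mathbf Y$ each $u(a)$ stays near $a$. A neuron lying in one or two blocks stays within $\eta$ of the interval spanned by their points.

Which neurons $i$ can displace $u(a)$ as the winner for $a$? A neuron in no block cannot, since it does not move and $u(a)$ only approaches $a$.

Nor can a neuron in the block of $a$. An input $a$ preserves the precedence of $u(a)$, as in Proposition 1. Any other input which moves $i$ leaves it at distance at least $\theta g-\eta>\eta$ from $a$.

Among the remaining neurons, only those shared by the blocks of two points $b<a<c$ can come near $a$. Call such a pair $(i,a)$ *dangerous*.

Let $p=\min_{a\in S}P(\{a\})$. For an integer $H$, define an auxiliary law $Q$ of the inputs by a sequence of independent *moves*. Each move draws a point from $P$. Each of the first $H$ moves presents its point $n_0$ times, and each later move presents it once. The true law of the inputs is at least $p^{n_0H}Q$.

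Write $y_i(s)$ for the weights after $s$ moves. For $s\le H$, every neuron in a block is near a point whose block contains it. So no dangerous pair interferes at these times, and by Proposition 1(i) all winners in the first $H$ moves are the true ones.

Fix a dangerous pair $(i,a)$, with $b<a<c$ as above. Let $q_s(r)$ be the supremum of $Q(y_i(s)\in I)$ over intervals $I$ of length at most $r$. We bound it by an argument familiar from self-similar measures (see for example [5]).

Each move acts on $y_i$ by an affine map of slope at least $\lambda=(1-\alpha_+)^{n_0}$. If $n_0$ successive moves all draw $b$, then neuron $i$ ends near $b$, and likewise for $c$. An interval of length $r\le\eta$ misses at least one of these two neighbourhoods. Conditioning on the last $n_0$ moves gives

$$q_{s+n_0}(r)\le(1-p^{n_0})\,q_s(r\lambda^{-n_0}),\qquad r\le\eta .$$

Hence

$$q_s(r)\le(1-p^{n_0})^j\quad\text{if}\quad jn_0\le s\ \text{ and }\ r\le\eta\lambda^{jn_0}. \tag{5}$$

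Put $D_s=|y_{u(a)}(s)-a|$ and $\kappa=(1-p\alpha_-)^{1/2}$. The mean of $D_s$ under $Q$ is at most $\kappa^{2s}$. By Markov's inequality and (5),

$$Q\big(|y_i(s)-a|\le D_s\big)\le\kappa^s+q_s(2\kappa^s)\le\Gamma e^{-\gamma s}.$$

The constants $\Gamma,\gamma>0$ do not depend on $H$, the settled state or the gain sequence.

Choose $H$ so that these bounds, summed over $s\ge H$ and over all dangerous pairs, total at most $1/2$. Then with $Q$-probability at least $1/2$ every winner used by $\mathbf Y$ is the true one. We may take $\delta'=p^{n_0H}/2$. □

Condition (2) is not needed for Theorem 1(b) when $K<M$. A full placement has at least $M-1$ points, so Lemmas 1 and 2 already force a separated pass.

**Lemma 7** *Part (c) of Theorem 1 holds.*

**Proof :** If $K=1$, take $x_1,x_2,x_3$ on the same side of the input, with neuron 2 the only nearest neuron. These properties persist, so $A$ is never reached.

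If $3\le K\le M$, take a settled state without ties in which $u(a_2)=1$, $u(a_1)=1+L$ and $u(a_j)=1+(j-1)L$ for $j\ge3$. On the event of Lemma 6 we have $x_1>x_{1+L}<x_{1+2L}$ for ever.

If $K=2$ and $N\ge W+3$, take a settled state without ties in which $u(a_1)=1$, $u(a_2)=L+1$ and $x_{L+2}<x_{L+1}<a_2$. On the event of Lemma 6, neurons $L+1$ and $L+2$ are moved only by $a_2$. So $x_1<x_{L+1}>x_{L+2}$ for ever.

In each of these cases the initial states described form a non-empty open set.

There remains the case $K=2$, $N=W+2$. By part (b), the two winners are eventually $1$ and $N$, say $u(a_1)=1$. After that time, consider $n_0$ inputs $a_2$ followed by $n$ inputs $a_1$. The first run brings neurons $2,\dots,N$ near $a_2$. For a fixed large $n$, the second run leaves neurons $2,\dots,N-1$ near $a_1$, above it, and in increasing order, by (6) in the Appendix. Neuron 1 is nearer still to $a_1$, and neuron $N$ remains near $a_2$. So the weights are organised. This word of inputs occurs infinitely often with probability one. □

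## 5 Conclusion

For a strictly decreasing neighbourhood and a moderate gain bounded away from zero, one count decides whether the one dimensional SOM always organises. The row of neurons has room for $\lceil N/(W+1)\rceil$ winners which do not disturb each other. If the input has at most that many values, the network almost surely finds such winners and keeps them, and they need not be in order. With one more value the winners cannot avoid each other, and the weights almost surely organise. The two intervals of [6] and the three of [7] correspond to the first two cases of this count.

The proof gives no useful estimate of the organisation time, since $T$ and $\delta$ come from compactness. Theorem 2 shows that for large gains the criterion is different, and we have not determined it. Neighbourhood functions with flat parts and maps of higher dimension are not covered.

## References

[1] C. Bouton and G. Pagès. Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. *Stochastic Processes and Their Applications*, 47:249–274, 1993.

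[2] M. Cottrell and J.-C. Fort. Étude d'un processus d'auto-organisation. *Annales de l'Institut Henri Poincaré*, 23(1):1–20, 1987.

[3] M. Cottrell, J.-C. Fort and G. Pagès. Theoretical aspects of the SOM algorithm. *Neurocomputing*, 21:119–138, 1998. arXiv:0704.1696.

[4] E. Erwin, K. Obermayer and K. Schulten. Self-organizing maps: ordering, convergence properties and energy functions. *Biological Cybernetics*, 67:47–55, 1992.

[5] D.-J. Feng and K.-S. Lau. Multifractal formalism for self-similar measures with weak separation condition. *Journal de Mathématiques Pures et Appliquées*, 92:407–428, 2009.

[6] J. A. Flanagan. Self-organization in Kohonen's SOM. *Neural Networks*, 9(7):1185–1197, 1996.

[7] J. A. Flanagan. Self-organisation in the one-dimensional SOM with a reduced width neighbourhood. In *Workshop on Self-Organizing Maps (WSOM'97)*, pages 268–273, 1997.

[8] J. A. Flanagan. Sufficient conditions for self-organisation in the one-dimensional SOM with a reduced width neighbourhood. *Neurocomputing*, 21:51–60, 1998.

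[9] J. A. Flanagan. Self-organization in the one-dimensional SOM with a decreasing neighborhood. *Neural Networks*, 14(10):1405–1417, 2001.

[10] T. Kohonen. *Self-Organizing Maps.* Springer, Berlin, Heidelberg, 1995.

[11] A. Rényi. Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae*, 8:477–493, 1957.

[12] A. A. Sadeghi. Self-organization property of Kohonen's map with general type of stimuli distribution. *Neural Networks*, 11:1637–1643, 1998.

## Appendix

**Proof of Proposition 1 :** An input $a$ multiplies $x_i-a$ by $1-\alpha(t)h_{|i-v|}$. This factor is positive, and it is strictly smallest for $i=v$. So if $x_v\ne a$, neuron $v$ becomes the only nearest neuron. If $x_v=a$, the set of neurons with weight $a$ is unchanged. This proves (i) and the first assertions of (ii).

After $n$ presentations the weights in $B(v)$ are within $(1-\theta)^n$ of $a$, while the others are at least $\rho$ away. Suppose that $|i-v|<|j-v|\le W$ and that neuron $j$ starts at least $\rho$ from $a$. Each presentation multiplies $|x_i-a|/|x_j-a|$ by at most $1-\alpha_-\phi$, so at the end

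$$\frac{|x_i-a|}{|x_j-a|}\le\frac{(1-\alpha_-\phi)^n}{\rho}. \tag{6}$$

The rest of (ii) follows by taking $n$ large. □

**Proof of Proposition 4 :** Let $a$ and $c$ be the points with anchors $u$ and $u+L$. By symmetry assume that $a<b<c$. Put $w=u+W$, and call $u+1,\dots,w$ the *middle* neurons. Prepare towards $a$. Since $c$ is flushed before $a$,

$$a<x_{u+1}<\dots<x_w<c. \tag{7}$$

Now present any word in $a$ and $c$. An input $a$ with winner $u$ moves the middle neurons away from $c$, and the other neurons which it moves stay near $a$. The symmetric statement holds for $c$. By induction the only possible winners remain $u$ and $u+L$. The inequalities (7) persist because $h$ decreases.

Suppose that $W\ge2$. After an input $a$, the gap $x_w-x_{w-1}$ is at least $\alpha_-\phi$ times the previous value of $x_w-a$, and hence at least $\alpha_-\phi$ times its new value. After an input $c$ the same holds with $c-x_w$. So after any non-empty word,

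$$x_w-x_{w-1}\ge\alpha_-\phi\,\min(x_w-a,\ c-x_w). \tag{8}$$

Choose $\varepsilon>0$ smaller than $\eta$, than $\alpha_-\phi g/4$, and than the distance from $b$ to every weight at the end of the preparation.

At time $t$ the two inputs act on $x_w$ by affine maps which send $[a,c]$ onto

$$\big[a,\ c-\alpha(t)h_W(c-a)\big]\quad\text{and}\quad\big[a+\alpha(t)h_1(c-a),\ c\big].$$

By (2) these intervals cover $[a,c]$. Working backwards, as for expansions in a non-integer base [11], we find for each $n$ a word of length $n$ which sends some element of $[a,c]$ to $b+\varepsilon/2$. Each map has slope at most $1-\theta$. For large $n$ this word therefore brings the actual weight $x_w$ into $(b,b+\varepsilon)$.

By (7) and (8), the other middle neurons are then below $b-\varepsilon$. Every remaining neuron is either unmoved or near $a$ or $c$. So $w$ is the only nearest neuron to $b$, and $x_w\ne b$.

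The preparation made every placed point ready on the side away from $w$. The word preserves this, and preserves the placement, with one possible exception: a middle neuron may have come close to another placed point. But the middle neurons all lie in $B(w)$. The first step in the proof of Proposition 2 is a flush of $b$, which brings them near $b$ and outside $S$ before any other point is presented. That proof therefore applies unchanged. □

**Proof of Theorem 2 :** Let

$$S=\{z+y:\ z\in\{0.1,\,0.5,\,0.9\},\ y\in\{0,\,0.001,\,0.01,\,0.011\}\}.$$

Points with the same $z$ form a *group*, and points $0.001$ apart are *twins*. We consider states in which every weight is within $10^{-4}$ of a point of $S$, its *label*, without being equal to it. An input $b$ with winner $v$ preserves this, and gives the label $b$ to every neuron of $B(v)$.

The winner for $b$ has label $b$ if this label occurs. Failing that, it is labelled by the twin of $b$ if the twin occurs. In any case its label is in the group of $b$ if that group occurs.

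We show that the following two properties are preserved together.

- **(I1)** Each label $a$ which occurs has a unique nearest neuron $u(a)$, and all neurons labelled $a$ lie in $B(u(a))$.
- **(I2)** If twins $a,a'$ both occur, then either $|u(a)-u(a')|=1$, or $|u(a)-u(a')|=2$ and the weight of the middle neuron lies strictly between $x_{u(a)}$ and $x_{u(a')}$.

Let the input be $b$, with winner $v$. Afterwards (I1) holds for $b$, with $u(b)=v$. It also holds for any $a\ne b$ for which $u(a)$ is not relabelled. If $u(a)$ is relabelled, then $a$ survives only when $v=u(a)\pm1$, and then only at the single neuron $u(a)\mp1$. So (I1) is preserved.

For (I2), note that a middle neuron is never a winner. Suppose that twins $a,a'$ both occur after the update.

First let $b\notin\{a,a'\}$. If neither $u(a)$ nor $u(a')$ is relabelled, then a middle neuron is not relabelled either, and (I2) persists. Suppose that $u(a)$ is relabelled. Then $v$ is adjacent to $u(a)$. It is not a middle neuron, and it is not $u(a')$, since $a'$ survives. So $v$ lies on the side away from $u(a')$. The surviving neuron labelled $a$ must then be the former middle neuron, and the new distance is 1.

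Now let $b=a$. The winner is $u(a)$ if $a$ occurred, and is labelled $a'$ otherwise. Since $a'$ survives, $|v-u(a')|$ is 1 or 2. In both cases the new $u(a')$ is at distance 2 from $v$.

Before the update, the neuron between these two was on the same side of $a$ as $a'$. In the first case this is because it had the label $a'$. In the second case it follows from (I2), since that neuron was farther from $a$ than $u(a)$. After the update it has the label $a$, is on the same side, and is farther from $a$ than $v$. So (I2) holds.

By (I1) and (I2), a pair of twins labels at most 5 neurons. Two groups therefore label at most 20 of the 22 neurons. Hence all three groups always occur, and the winner always has a label in the group of the input.

Choose the initial state as follows. Five pairs of twins each label four consecutive neurons in the pattern $a,a,a',a'$, the two central neurons being the unique nearest ones. The sixth pair labels two consecutive neurons. Arrange the pairs so that the groups occupy three consecutive intervals of neurons, in the order $0.5,\ 0.1,\ 0.9$. Such states satisfy (I1) and (I2), and they include a non-empty open set.

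Each update extends one of the three intervals by at most one neuron at each end, and no interval ever becomes empty. Their order therefore never changes, and the weights are never monotone. □
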